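# Sequential Lagrangian Duality for Abstract Convex Programs without Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential Lagrangian duality theorem of Dinh, Jeyakumar and Lee is extended from reflexive spaces to all Banach spaces with property (E′), a class that contains the separable and the weakly compactly generated spaces. The data are convex and lower semicontinuous, no regularity condition is used, and the dual variable remains a sequence of multipliers. The lower limit is taken along one fixed coanalytic filter. A second coanalytic filter also covers Borel convex data on separable Banach spaces, without semicontinuity. No Borel or analytic filter can replace them: each such filter leaves a duality gap for some linear program on every nonreflexive Banach space. Moreover, any free filter that closes the gap for the linear programs on one nonreflexive Banach space closes it for the lower semicontinuous convex programs on all spaces with property (E′).

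## 1 Introduction and Preliminaries

The subject of this paper is the cone-constrained program

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to } x\in X,\ g(x)\in -S.$$

Here $X$ is a nonempty set, $S$ is a closed convex cone in a real Hausdorff locally convex space $Z$, $f:X\to\mathbb R\cup\{+\infty\}$ and $g:X\to Z$. Put $A=g^{-1}(-S)$ and $\alpha=\inf_A f\in[-\infty,+\infty]$. Let $S^+$ be the cone of continuous linear functionals that are nonnegative on $S$, and let $L(x,\lambda)=f(x)+\lambda g(x)$. By separation,

$$\sup_{\lambda\in S^+}L(x,\lambda)=\begin{cases}f(x),&x\in A,\\+\infty,&x\in X\setminus A.\end{cases}\tag{1}$$

Dinh, Jeyakumar and Lee [6, Theorems 3.1 and 3.2] treated the case where $X$ is a reflexive Banach space, $Z$ is a Banach space, $f$ is continuous and convex, and $g$ is continuous and $S$-convex. They showed that a feasible program always has a sequence $(\lambda_n)\subset S^+$ with

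$$\inf_{x\in X}\liminf_{n\to\infty}L(x,\lambda_n)=\alpha,$$

and they deduced perfect duality. Reflexivity excludes $c_0$, $\ell_1$, $L^1[0,1]$ and $C[0,1]$, as well as semidefinite programs over the trace class.

Related sequential optimality conditions are given in [3, 18]. Beyond reflexive spaces, the qualification-free results known to us use nets, as in [5], or perturbed Lagrangians and limiting value formulas [2, 8]. The recent duals of [9] attain the primal value under Slater's condition. There is a known obstacle to ordinary sequences. In the dual of any nonreflexive Banach space, reaching the weak\* closure of a convex set by bounded limits may take arbitrarily many countable steps [15]; see also [17].

Our aim is to keep a sequence of multipliers and the standard Lagrangian, and to determine which notions of lower limit then give duality. Let $\mathcal F$ be a filter on a countably infinite set $I$, which can be identified with $\mathbb N=\{1,2,\dots\}$. Assume that $\mathcal F$ is **free**, that is, it contains the cofinite sets. Define

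$$\liminf\nolimits_{\mathcal F}a_i=\sup\{r\in\mathbb R:\{i:a_i>r\}\in\mathcal F\}$$

and consider the dual problem

$$(D_{\mathcal F})\qquad \text{Maximize } \inf_{x\in X}\liminf\nolimits_{\mathcal F}L(x,\lambda_i)\quad\text{over }(\lambda_i)_{i\in I}\subset S^+.$$

By (1), its value $[D_{\mathcal F}]$ is at most $\alpha$. We call $\mathcal F$ **exact** for (P) if $[D_{\mathcal F}]=\alpha$ and this value is attained. The cofinite filter gives the dual of [6]. We prove the following results.

- One explicit coanalytic filter $\mathcal W$ is exact for all closed convex programs in Banach spaces with property (E′) and in separable Fréchet spaces. At a suitable optimal sequence, the limit is an iteration of ordinary lower limits (Theorems 2.1 and 3.1).
- A second coanalytic filter $\mathcal V$ is exact for these programs, and also for Borel convex programs with separable Banach decision and constraint spaces (Theorems 2.2 and 3.1).
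- Every free filter either gives duality in reflexive Banach spaces only, or gives it in all spaces with property (E′) (Theorem 3.2).
- Every analytic filter is of the first kind. Cesàro means and similar methods also fail in every nonreflexive space (Theorem 3.3).

We now define the terms used above. We call (P) a **closed convex program** in a Hausdorff locally convex space $E$ if $X\subset E$ is closed and convex, and $f$ and all $\lambda g$, $\lambda\in S^+$, are convex and lower semicontinuous (l.s.c.) on $X$.

A Banach space $E$ has **property (E′)** if every convex weak\* sequentially closed subset of the unit ball of its dual $E'$ is weak\* closed. This holds when that ball is weak\* angelic [13]. In particular it holds for weakly compactly generated spaces, and hence for separable spaces and reflexive spaces.

A Hausdorff space is **K-analytic** if it equals $\bigcup_{\sigma\in\mathbb N^{\mathbb N}}\Psi(\sigma)$ for an upper semicontinuous map $\Psi$ with compact values. Polish spaces are K-analytic. The pair $(f,g)$ is **convexlike** if for all $x,y\in X$ and $0<\theta<1$ there is $z\in X$ with

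$$f(z)\le\theta f(x)+(1-\theta)f(y),\qquad g(z)-\theta g(x)-(1-\theta)g(y)\in-S.$$

We use three alternative hypotheses.

**(H1)** (P) is a closed convex program in a Banach space with property (E′).

**(H2)** (P) is a closed convex program in a K-analytic locally convex space in which compact sets have compact closed convex hulls. Every separable Fréchet space is such a space.

**(H3)** $X$ is K-analytic, $f$ and all $\lambda g$, $\lambda\in S^+$, are l.s.c., and $(f,g)$ is convexlike.

Let $\Omega$ be the set of finite words in the alphabet $\mathbb N$, including the empty word $\varnothing$. We write $st$ for concatenation, $|t|$ for length, $t_j$ for the $j$th letter and $t|j$ for the initial segment of length $j$. For $B\subset\Omega$ put $B[s]=\{t:st\in B\}$. For a family $a=(a_t)_{t\in\Omega}$ put $a[s]=(a_{st})_{t\in\Omega}$.

A **front** is a set $T\subset\Omega$ that contains exactly one initial segment of each $\sigma\in\mathbb N^{\mathbb N}$. The tree $\widehat T$ of initial segments of its members has no infinite branch. If $s\in\widehat T\setminus T$, then $sn\in\widehat T$ for every $n$. Hence an extended-real family $(a_t)_{t\in T}$ extends uniquely to $\widehat T$ by the recursion

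$$a_s=\liminf_{n\to\infty}a_{sn}\qquad(s\in\widehat T\setminus T).\tag{2}$$

Its **iterated lower limit** is $\operatorname{Liminf}_T a_t:=a_\varnothing$. For $T=\mathbb N^k$ this is $\liminf_{n_1}\cdots\liminf_{n_k}a_{n_1\dots n_k}$.

Fronts $T_1,T_2,\dots$ can be **glued** into the front $T=\{nt:n\in\mathbb N,\ t\in T_n\}$. The iterated lower limit over $T$ is the lower limit of those over the $T_n$. The **depth** of a front is defined by $\rho(\{\varnothing\})=0$ and $\rho(T)=\sup_n(\rho(T_n)+1)$.

Let $\mathcal W$ be the smallest collection of subsets of $\Omega$ that contains $\Omega$ and obeys the rule

$$B[n]\in\mathcal W\text{ for all large }n\ \Longrightarrow\ B\in\mathcal W.\tag{3}$$

It collects the transfinite iterates of the cofinite filter, which go back to Katětov [11]; see also [4]. A filter on $I$ is called Borel, analytic or coanalytic if it is so as a subset of $\{0,1\}^I$.

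**Lemma 1.1** *The collection $\mathcal W$ is a free coanalytic filter. If $T$ is a front and $a_{ts}=a_t$ for all $t\in T$ and $s\in\Omega$, then $\liminf_{\mathcal W}a=\operatorname{Liminf}_T a_t$.*

**Proof.** Put $\mathcal W_0=\{\Omega\}$ and, for $0<\delta<\omega_1$,

$$\mathcal W_\delta=\Big\{B: B[n]\in\bigcup_{\eta<\delta}\mathcal W_\eta\text{ for all large }n\Big\}.$$

By induction these are increasing Borel filters contained in $\mathcal W$, and $\mathcal W_1$ is free. Their union obeys (3), because countable subsets of $\omega_1$ are bounded. So the union is $\mathcal W$. Thus $\mathcal W$ is a free filter and the converse of (3) holds as well. It follows that

$$\liminf\nolimits_{\mathcal W}a=\liminf_{n\to\infty}\ \liminf\nolimits_{\mathcal W}a[n].$$

Induction over $\widehat T$ now gives the second assertion.

Call $R\subset\Omega$ a witness for $B$ if $\varnothing\in R$ and, for each $s\in R$, we have $B[s]\ne\Omega$ and $sn\in R$ for infinitely many $n$. If $B\notin\mathcal W$, then $\{s:B[s]\notin\mathcal W\}$ is a witness. Conversely, $\Omega$ has no witness, and a witness $R$ for $B$ yields the witness $R[n]$ for $B[n]$ for infinitely many $n$. So the sets without a witness obey (3) and include all members of $\mathcal W$. Being a witness is a Borel relation. Hence the complement of $\mathcal W$ is analytic. $\square$

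We extend families from a front $T$ to $\Omega$ as in this lemma, with arbitrary admissible values on $\widehat T\setminus T$.

## 2 Dual Characterizations of Convex Systems by Iterated Limits

This section characterizes the implication $g(x)\in-S\Rightarrow f(x)\ge\beta$ by countable families of multipliers. We need three lemmas. The first is a standard form of Fan's minimax theorem [7].

**Lemma 2.1** *Let $K\subset X$ be a compact convex set on which $f$ and all $\lambda g$, $\lambda\in S^+$, are convex and l.s.c. If $r\in\mathbb R$ and $f>r$ on $K\cap A$, then $L(\cdot,\lambda)>r$ on $K$ for some $\lambda\in S^+$.*

**Proof.** We may assume that $f$ is finite somewhere on $K$. By (1), compactness and lower semicontinuity, there are $\lambda_1,\dots,\lambda_m\in S^+$ and a real $r'>r$ with $\max_jL(\cdot,\lambda_j)\ge r'$ on $K$. The nonempty convex set

$$\{y\in\mathbb R^m:\text{for some }x\in K,\ y_j\ge L(x,\lambda_j)\text{ for all }j\}$$

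misses $(-\infty,r')^m$. Separation gives a probability vector $p$ with $\sum_jp_jL(\cdot,\lambda_j)\ge r'$ on $K$. Take $\lambda=\sum_jp_j\lambda_j$. $\square$

The next lemma uses the classical tree argument for separating analytic sets; compare its convex version in [16].

**Lemma 2.2** *Let $X$ be K-analytic. Let $\mathcal U$ be a collection of open sets such that each compact subset of $X$ lies in a member of $\mathcal U$. Then there are a front $T$ and sets $U_t\in\mathcal U$ with $\operatorname{Liminf}_T1_{U_t}(x)=1$ for all $x\in X$.*

**Proof.** Put $X_s=\bigcup\{\Psi(\tau):\tau_j\le s_j\text{ for }j\le|s|\}$. Then $X_\varnothing=X$, and $X_s$ is the increasing union of the sets $X_{sn}$. Call $s$ good if some front and some sets in $\mathcal U$ give the conclusion for all $x\in X_s$. If every $sn$ is good, gluing shows that $s$ is good.

Suppose that $\varnothing$ is not good. Then there is $\sigma\in\mathbb N^{\mathbb N}$ such that no $\sigma|k$ is good. The set $\bigcup_{\tau\le\sigma}\Psi(\tau)$ is compact, so it lies in some $U\in\mathcal U$. No $X_{\sigma|k}$ is contained in $U$, since otherwise the front $\{\varnothing\}$ would make $\sigma|k$ good. Choose $\tau^k$ with $\tau^k_j\le\sigma_j$ for $j\le k$ and $\Psi(\tau^k)\not\subset U$. A subsequence converges to some $\tau\le\sigma$. As $\Psi(\tau)\subset U$, this contradicts upper semicontinuity. $\square$

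The third lemma applies Banach's transfinite sequential closure [1, Annexe] to the affine minorants of the Lagrangian.

**Lemma 2.3** *Assume (H1) and $\alpha>-\infty$. Let real numbers $r_n<\alpha$ increase to $\alpha$. Then there are a front $T\ne\{\varnothing\}$, multipliers $(\lambda_t)_{t\in T}\subset S^+$ and functionals $(v_s)_{s\in\widehat T}\subset E'$ such that:*

(i) *$v_{sn}\to v_s$ weak\* for each $s\in\widehat T\setminus T$;*

(ii) *$v_n=v_\varnothing$ for all $n\in\mathbb N$, and $v_\varnothing=0$ if $\alpha<+\infty$;*

(iii) *$L(x,\lambda_t)\ge v_t(x)+r_{t_1}$ for all $x\in X$ and $t\in T$.*

**Proof.** The case $f\equiv+\infty$ is trivial. Otherwise each $L(\cdot,\lambda)$, extended by $+\infty$ outside $X$, is proper, convex and l.s.c. on $E$. The set

$$C=\{(v,c)\in E'\times\mathbb R: v+c\le L(\cdot,\lambda)\text{ for some }\lambda\in S^+\}$$

is nonempty, convex and stable under decreasing $c$. By the Fenchel–Moreau theorem and (1), the function $h(x)=\sup_{(v,c)\in C}(v(x)+c)$ equals $f$ on $A$ and $+\infty$ elsewhere. Put $v^0=0$ if $\alpha<+\infty$. If $\alpha=+\infty$, fix any $(v^0,c^0)\in C$.

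We claim that $(v^0,r)$ lies in the weak\* closure of $C$ for each real $r<\alpha$. If not, there are $(y,\tau)\in E\times\mathbb R$ and $\eta>0$ with

$$v(y)+\tau c\le v^0(y)+\tau r-\eta\qquad\text{for all }(v,c)\in C.$$

Letting $c\to-\infty$ shows that $\tau\ge0$. There are three cases.

- If $\tau>0$, then $h(y/\tau)\le v^0(y/\tau)+r<\alpha$, which is impossible.
- If $\tau=0$ and $\alpha=+\infty$, the pair $(v^0,c^0)$ violates the inequality.
- If $\tau=0$ and $\alpha<+\infty$, take $x_0$ with $h(x_0)<+\infty$. Then $h(x_0+ky)\le h(x_0)-k\eta$ for all $k\in\mathbb N$, contrary to $\alpha>-\infty$.

This proves the claim. Applying it with $r_n<r<\alpha$, we see that $v^0$ lies in the weak\* closure of the convex set $C_n=\{v:(v,r_n)\in C\}$.

Let $M_n$ be the smallest weak\* sequentially closed set containing $C_n$. Fix $0<\theta<1$. For $v\in C_n$, the set $\{u:\theta u+(1-\theta)v\in M_n\}$ is sequentially closed and contains $C_n$, so it contains $M_n$. Repeating this argument in $v$, with $u\in M_n$ fixed, shows that $M_n$ is convex. By (E′), its intersection with each closed ball centred at $0$ is weak\* closed. By the Krein–Šmulian theorem, $M_n$ is weak\* closed. Hence $v^0\in M_n$.

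Consider all families, over all fronts, that satisfy (i) and have their terminal values $v_t$ in $C_n$. The set of their roots $v_\varnothing$ contains $C_n$ and, by gluing, is sequentially closed. So it contains $v^0$. For each $n$ choose such a family with root $v^0$. Glue these families under a new root with value $v^0$. The definition of $C_n$ supplies the multipliers in (iii). $\square$

**Theorem 2.1** *Assume (H1) or (H2). For $\beta\in(-\infty,+\infty]$, the following statements are equivalent:*

(i) *$x\in X,\ g(x)\in-S\Longrightarrow f(x)\ge\beta$.*

(ii) *There are a front $T$ and $(\lambda_t)_{t\in T}\subset S^+$ with $\operatorname{Liminf}_TL(x,\lambda_t)\ge\beta$ for all $x\in X$.*

(iii) *There is $(\lambda_s)_{s\in\Omega}\subset S^+$ with $\liminf_{\mathcal W}L(x,\lambda_s)\ge\beta$ for all $x\in X$.*

*If $E$ is a reflexive Banach space, one may take $T=\mathbb N$ in (ii).*

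**Proof.** Lemma 1.1 gives (ii) ⇒ (iii), and (1) gives (iii) ⇒ (i).

[(i) ⇒ (ii)]. We have $\alpha\ge\beta>-\infty$. Choose real numbers $r_n<\alpha$ increasing to $\alpha$.

Under (H1), take the objects of Lemma 2.3. Fix $x$ and extend $a_t=L(x,\lambda_t)$ by (2). Induction over $\widehat T$ gives $a_s\ge v_s(x)+r_{s_1}$ for $s\ne\varnothing$. Therefore $a_\varnothing\ge v_\varnothing(x)+\alpha=\alpha$.

Under (H2), $X$ is K-analytic and each compact subset of $X$ lies in a compact convex subset of $X$. By Lemma 2.1, the open sets $\{L(\cdot,\lambda)>r_n\}$, $\lambda\in S^+$, satisfy the hypothesis of Lemma 2.2. We obtain a front $T_n$ and multipliers with $\operatorname{Liminf}_{T_n}L(x,\lambda^n_t)\ge r_n$ for all $x$. Gluing gives (ii).

If $E$ is reflexive, apply Lemma 2.1 in the weak topology to $\{x\in X:\|x\|\le n\}$ and $r_n$. The resulting multipliers satisfy $\liminf_nL(x,\lambda_n)\ge\alpha$ for all $x$. $\square$

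The last assertion recovers the equivalence of (i) and (iii) in [6, Theorem 2.1].

We turn to (H3), where the topology need not be related to the convexity. Let

$$J=\{(k,s,F):k\in\mathbb N,\ s\in\Omega,\ F\subset\mathbb N,\ |F|\le k\}.$$

For $D\subset J$ and $j\in\mathbb N$, let $D^j$ be the set of words $ks$ with the following property: there is $G\subset\mathbb N$ with $|G|\le j$ such that $(k,s,F)\in D$ whenever $G\subset F$ and $|F|\le k$. Define

$$\mathcal V=\{D\subset J:D^j\in\mathcal W\text{ for some }j\}.$$

This collection is closed under supersets and contains the cofinite sets. It is closed under intersections because $D_1^j\cap D_2^l\subset(D_1\cap D_2)^{j+l}$. It does not contain the empty set $D$, for which $D^j$ consists of the words $ks$ with $k<j$. So $\mathcal V$ is a free filter. It is coanalytic, since the maps $D\mapsto D^j$ are Borel.

**Theorem 2.2** *Assume (H1), (H2) or (H3). For $\beta\in(-\infty,+\infty]$, the following statements are equivalent:*

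(i) *$x\in X,\ g(x)\in-S\Longrightarrow f(x)\ge\beta$.*

(ii) *There is $(\lambda_i)_{i\in J}\subset S^+$ with $\liminf_{\mathcal V}L(x,\lambda_i)\ge\beta$ for all $x\in X$.*

**Proof.** By (1), only (i) ⇒ (ii) needs proof. Under (H1) or (H2), take the family in Theorem 2.1(iii) and put $\lambda_{k,s,F}=\lambda_{ks}$.

Assume (H3), and choose real numbers $r_k<\alpha$ increasing to $\alpha$. Fix $k$ and put $V_\lambda=\{L(\cdot,\lambda)>r_k\}$.

Any $k$ points $x_1,\dots,x_k$ lie in a common $V_\lambda$. To see this, discard the points where $f=+\infty$, which lie in every $V_\lambda$. On the simplex of probability vectors $p$, consider the affine data $\sum p_jf(x_j)$ and $\sum p_jg(x_j)$. If the second sum lies in $-S$, convexlikeness shows that the first is at least $\alpha$. Lemma 2.1, applied to these data, gives the required $\lambda$.

Let $\mathcal U_k$ consist of the open sets $U$ whose Cartesian power $U^k$ is covered by finitely many of the powers $V_\lambda^k$. If $K$ is compact, finitely many of these powers cover $K^k$. By the tube lemma they cover $U^k$ for some open $U\supset K$. Lemmas 2.2 and 1.1 therefore give sets $U_{k,s}\in\mathcal U_k$, $s\in\Omega$, with

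$$\{s:x\in U_{k,s}\}\in\mathcal W\qquad\text{for all }x\in X.\tag{4}$$

Fix a finite cover for $U_{k,s}$ as in the definition of $\mathcal U_k$. Partition $U_{k,s}$ into cells $P_1,\dots,P_m$ according to membership in the sets $V_\lambda$ of this cover. Put $P_l=\emptyset$ for $l>m$. Given $F$ with $|F|\le k$, select a point from each nonempty $P_l$, $l\in F$. One of these sets $V_\lambda$ contains all the selected points, and hence all these cells. Call its multiplier $\lambda_{k,s,F}$. If no point was selected, use $0$.

Now fix $x\in X$ and a real $r<\alpha$, and let $D=\{i\in J:L(x,\lambda_i)>r\}$. Suppose that $r_k\ge r$ and that $x$ belongs to the cell $P_l$ of $U_{k,s}$. Then $G=\{l\}$ shows that $ks\in D^1$. By (4) and (3), $D^1\in\mathcal W$. Thus $D\in\mathcal V$, and (ii) follows. $\square$

## 3 Sequential Lagrangian Duality along a Filter

We first derive the duality theorem and two applications. We then classify the filters for which such a theorem holds.

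### Minimax and Perfect Duality

**Theorem 3.1** *Let $\mathcal F=\mathcal W$ and assume (H1) or (H2), or let $\mathcal F=\mathcal V$ and assume (H1), (H2) or (H3). Then, whether or not (P) is feasible,*

$$\inf_{x\in X}\ \sup_{(\lambda_i)\subset S^+}\liminf\nolimits_{\mathcal F}L(x,\lambda_i)=\max_{(\lambda_i)\subset S^+}\ \inf_{x\in X}\liminf\nolimits_{\mathcal F}L(x,\lambda_i)=\alpha.$$

*In particular, (P) and $(D_{\mathcal F})$ are in perfect duality. Under (H1) or (H2), there are also a front $T$ and multipliers with $\inf_x\operatorname{Liminf}_TL(x,\lambda_t)=\alpha$.*

**Proof.** By (1) and the use of constant families, the supremum on the left equals $f(x)$ on $A$ and $+\infty$ elsewhere. So the left side is $\alpha$, and $[D_{\mathcal F}]\le\alpha$. If $\alpha=-\infty$, every family is optimal. Otherwise apply Theorem 2.1 or 2.2 with $\beta=\alpha$. Perfect duality asks that the two values agree when one is finite or both problems are consistent. Here they always agree. $\square$

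**Corollary 3.1** *Let $X$ be a convex Borel subset of a separable Banach space, and let $Z$ be a separable Banach space. If $f$ is convex and Borel, and $g$ is $S$-convex and Borel, then $\mathcal V$ is exact for (P).*

**Proof.** The pair $(f,g)$ is convexlike. By [12, 13.1 and 13.11], there is a Polish topology on $X$ in which $f$ and $g$ are continuous. In that topology (H3) holds. $\square$

### Semidefinite Duality

**Corollary 3.2** *Let $E$ have property (E′), and let $f:E\to\mathbb R\cup\{+\infty\}$ be convex and l.s.c. Let $M$ be a continuous affine map from $E$ to the bounded self-adjoint operators on a Hilbert space. Then there are a front $T$ and finite-rank operators $R_t\succeq0$ with*

$$\inf\{f(x):M(x)\succeq0\}=\inf_{x\in E}\operatorname{Liminf}_T\big(f(x)-\operatorname{Tr}[R_tM(x)]\big).$$

**Proof.** Give the self-adjoint operators the weak operator topology, let $S$ be the positive cone, and put $g=-M$. Then $S^+$ consists of the functionals $\operatorname{Tr}[R\,\cdot\,]$ with $R\succeq0$ of finite rank. Apply Theorem 3.1. $\square$

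### Classification of the Exact Filters

A **linear program** on a Banach space $E$ will mean a program with $X=E$, $f\in E'$, $Z=\ell_2$, $S=\ell_2^+$ and $g$ continuous and affine. Apart from reflexivity, it satisfies all the standing assumptions of [6].

A **weight** is a function $w:\Omega\to(0,\infty)$ with $\sum_s1/w(s)<\infty$. For $t\in\Omega$ and a real sequence $\varepsilon$, put

$$q_t(\varepsilon)=\sum_{j=1}^{|t|}w\big(t|(j-1)\big)\,\varepsilon_{t_j}.$$

Let $c_0^+$ denote the set of nonnegative null sequences. We shall use the following observation twice. Suppose that $(d_{s,n})_n\in c_0^+$ for each $s\in\Omega$, and that $\sum_s\sup_nd_{s,n}/w(s)<\infty$. By dominated convergence, $\varepsilon_n=\sum_sd_{s,n}/w(s)$ defines an element of $c_0^+$. Since $d_{s,n}\le w(s)\varepsilon_n$,

$$\sum_{j=1}^{|t|}d_{t|(j-1),\,t_j}\le q_t(\varepsilon)\qquad\text{for all }t\in\Omega.\tag{5}$$

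The next lemma constructs test programs. Its functionals $u_t$ are, apart from the choice of weights, those used by Ostrovskii [15, Section 4] to study weak\* derived sets.

**Lemma 3.1** *Let $E$ be a nonreflexive Banach space, $T\ne\{\varnothing\}$ a front and $w$ a weight. There is a linear program on $E$, with minimum value $0$, which has these properties:*

(i) *$L(\cdot,\lambda)\equiv-1$ for some $\lambda\in S^+$.*

(ii) *There are points $x_\varepsilon\in E$, $\varepsilon\in c_0^+$, and for each $\lambda\in S^+$ a finite positive measure $\mu$ on $T$, such that*

$$L(x_\varepsilon,\lambda)\le-1+\mu(T)-\sum_{t\in T}\mu_tq_t(\varepsilon)\qquad\text{for all }\varepsilon\in c_0^+.\tag{6}$$

**Proof.** Write $E=\mathbb R\times Y$, where $Y$ is a closed hyperplane and hence nonreflexive. By James's criterion [10], there are bounded sequences $(y_m)\subset Y$ and $(\varphi_n)\subset Y'$ with

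$$\varphi_n(y_m)\ge1\quad(n\le m),\qquad\varphi_n(y_m)=0\quad(n>m).$$

A weak\* cluster point of $(\varphi_n)$ vanishes at every $y_m$. After subtracting it, we may also assume that $\liminf_n|\varphi_n(y)|=0$ for all $y\in Y$.

Define $u_t\in Y'$ by $u_t(y)=q_t\big((\varphi_n(y))_n\big)$. Consider the program

$$\text{Minimize }\theta\quad\text{subject to }\theta+1\ge0,\quad\kappa_t\big(\theta+u_t(y)\big)\ge0\quad(t\in T),\tag{7}$$

where $\kappa_t>0$ and $\sum_t\kappa_t(1+\|u_t\|)<\infty$. Its constraints define a continuous affine map into $\ell_2$, and $(0,0)$ is feasible.

Let $(\theta,y)$ be feasible and let $\eta>0$. Choose $\sigma_1,\sigma_2,\dots$ successively so that $w(\sigma|(j-1))\varphi_{\sigma_j}(y)<2^{-j}\eta$. The initial segment $t\in T$ of $\sigma$ satisfies $u_t(y)<\eta$, so $\theta>-\eta$. Thus the minimum is $0$.

For $\lambda=(\nu,(\lambda_t))\in\ell_2^+$ put $\mu_t=\kappa_t\lambda_t$. Then

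$$L((\theta,y),\lambda)=\theta-\nu(\theta+1)-\sum_t\mu_t\big(\theta+u_t(y)\big).$$

The choice $\nu=1$, $\mu=0$ gives (i). Given $\varepsilon\in c_0^+$, put $e_n=\sup_{m\ge n}\varepsilon_m$ and $y=\sum_m(e_m-e_{m+1})y_m$. Then $\varphi_n(y)\ge e_n\ge\varepsilon_n$, so $u_t(y)\ge q_t(\varepsilon)\ge0$. The point $x_\varepsilon=(-1,y)$ satisfies (6). $\square$

These programs, posed in any one nonreflexive space, control all programs satisfying (H1).

**Theorem 3.2 (Dichotomy)** *For a free filter $\mathcal F$ on a countable set $I$, the following statements are equivalent:*

(i) *There is a nonreflexive Banach space on which $[D_{\mathcal F}]=\alpha$ for every feasible linear program.*

(ii) *For every front $T\ne\{\varnothing\}$ and every weight $w$, there are finitely supported probability vectors $p^i$ on $T$, $i\in I$, such that $\lim_{\mathcal F}\sum_tp^i_tq_t(\varepsilon)=0$ for all $\varepsilon\in c_0^+$.*

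(iii) *$\mathcal F$ is exact for every program satisfying (H1).*

**Proof.** [(i) ⇒ (ii)]. For the program of Lemma 3.1, some family $(\lambda^i)$ has dual objective value greater than $-1$. Let $\mu^i$ be the associated measures. Applying (6) to $k\varepsilon$ gives

$$\Big\{i:k\sum_t\mu^i_tq_t(\varepsilon)<\mu^i(T)\Big\}\in\mathcal F\qquad(k\in\mathbb N,\ \varepsilon\in c_0^+).$$

If $\mu^i\ne0$, restrict it to a finite set carrying at least half of its mass, and normalize to obtain $p^i$. Otherwise let $p^i$ be any point mass. On the displayed set we have $\mu^i\neq0$ and $0\le\sum_tp^i_tq_t(\varepsilon)<2/k$. This proves (ii).

[(ii) ⇒ (iii)]. We may assume $\alpha>-\infty$. Take $r_n$, $T$, $\lambda_t$ and $v_s$ as in Lemma 2.3. For $s\in\widehat T\setminus T$, the number $b(s)=1+\sup_n\|v_{sn}-v_s\|$ is finite by uniform boundedness. Put $b(s)=1$ for all other words. Choose a weight with $\sum_sb(s)/w(s)<\infty$, take $p^i$ from (ii), and set

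$$\lambda^i=\sum_tp^i_t\lambda_t\in S^+.$$

Fix $x\in X$ and a real $r<\alpha$. Define

$$d_{\varnothing,n}=(r-r_n)^+,\qquad d_{s,n}=|v_{sn}(x)-v_s(x)|\quad(\varnothing\ne s\in\widehat T\setminus T),$$

and let $d_{s,n}=0$ for all other $s$. These numbers satisfy the conditions preceding (5). Let $\varepsilon$ be the resulting sequence. Telescoping along $t\in T$, and using $v_{t_1}=v_\varnothing$, we get

$$L(x,\lambda_t)\ge v_t(x)+r_{t_1}\ge v_\varnothing(x)+r-q_t(\varepsilon).$$

Averaging with $p^i$ and applying (ii) gives $\liminf_{\mathcal F}L(x,\lambda^i)\ge v_\varnothing(x)+r$. The family $(\lambda^i)$ depends on neither $x$ nor $r$. Letting $r$ increase to $\alpha$ and using Lemma 2.3(ii) proves exactness.

[(iii) ⇒ (i)]. Take the space $c_0$. $\square$

We next show that no analytic filter satisfies these conditions. The proof covers more than filters. A **lower limit method** on $I$ is a monotone map $\Lambda:\mathbb R^I\to[-\infty,+\infty]$ such that:

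- $\Lambda(0)=0$, and $\Lambda(a+c)=\Lambda(a)+c$ for constants $c$;
- $\Lambda(a)$ and $\Lambda(-a)$ are never both positive.

We call $\Lambda$ **analytic** if $\{a:\Lambda(a)>0\}$ is analytic in $\mathbb R^I$. The lower limit along any analytic filter is an example, and this includes the ordinary and the statistical lower limits. The lower limit of Cesàro means is another.

**Theorem 3.3** *Let $E$ be a nonreflexive Banach space and let $\Lambda$ be an analytic lower limit method. There is a linear program on $E$ with minimum value $0$ for which*

$$\max_{(\lambda^i)\subset S^+}\ \inf_{x\in E}\Lambda\big((L(x,\lambda^i))_{i\in I}\big)=-1.$$

**Proof.** The sets $\{a:\Lambda(a)>0\}$ and $\{a:\Lambda(-a)>0\}$ are analytic and disjoint. By Lusin's separation theorem [12, 14.7], some Borel set $Q$ contains the first and misses the second. Let $Q$ have class $\mathbf\Sigma^0_\xi$. The Borel hierarchy of $\{0,1\}^{\mathbb N}$ is strict [12, 22.4], so there is a Borel set $D\subset\{0,1\}^{\mathbb N}$ that is not $\mathbf\Sigma^0_\xi$.

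Call a subset $H$ of a front $T$ *small* if $\operatorname{Liminf}_T1_{T\setminus H}(t)=1$. There are a front $T$ and clopen sets $C_t\subset\{0,1\}^{\mathbb N}$ such that

$$\{t\in T:1_{C_t}(\omega)\ne1_D(\omega)\}\text{ is small for every }\omega\in\{0,1\}^{\mathbb N}.\tag{8}$$

Indeed, clopen sets have such a representation with $T=\{\varnothing\}$. By gluing, the representable sets are closed under limits of monotone sequences. By the monotone class theorem, they include all Borel sets. Since $D$ is not clopen, $T\ne\{\varnothing\}$. Take the program of Lemma 3.1 for this front and any weight.

Let $H\subset T$ be small. Extend $a_t=1_{T\setminus H}(t)$ to $\widehat T$ by (2). Put $d_{s,n}=2(a_s-a_{sn})^+$ for $s\in\widehat T\setminus T$, and $d_{s,n}=0$ otherwise. These sequences are bounded by $2$ and are eventually zero. For $t\in H$ we have $a_\varnothing=1$ and $a_t=0$. So (5) gives $\varepsilon\in c_0^+$ with $q_t(\varepsilon)\ge2$ on $H$. By (6),

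$$L(x_\varepsilon,\lambda)\le-1+\mu(T\setminus H)-\mu(H)\qquad(\lambda\in S^+).\tag{9}$$

Suppose that some family $(\lambda^i)$ has objective value greater than $-1$. By (9),

$$\Lambda\big((\mu^i(T\setminus H)-\mu^i(H))_i\big)>0\qquad\text{for every small }H.\tag{10}$$

Define $h:\{0,1\}^{\mathbb N}\to\mathbb R^I$ by

$$h(\omega)_i=\sum_t\mu^i_t\big(2\cdot1_{C_t}(\omega)-1\big).$$

Each series converges uniformly, so $h$ is continuous. If $\omega\in D$, then $\{t:\omega\notin C_t\}$ is small by (8), and (10) gives $\Lambda(h(\omega))>0$. If $\omega\notin D$, then $\{t:\omega\in C_t\}$ is small, and (10) gives $\Lambda(-h(\omega))>0$. Hence $D=h^{-1}(Q)$ is $\mathbf\Sigma^0_\xi$, a contradiction.

So the dual value is at most $-1$. Lemma 3.1(i) shows that $-1$ is attained. $\square$

The use of the Borel class of a separating set follows the rank theory of Debs and Saint Raymond [4]. Here it is applied through (9), which holds for arbitrary multipliers and needs no bound on their norms.

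**Corollary 3.3** *Let $E$ be a nonreflexive Banach space and let $0<\delta<\omega_1$. There is a linear program on $E$ with minimum value $0$ such that $\inf_x\operatorname{Liminf}_TL(x,\lambda_t)\le-1$ for every front $T$ of depth at most $\delta$ and all multipliers.*

**Proof.** By induction on the depth, $\operatorname{Liminf}_Ta_t>r$ implies $\{s:a_s>r\}\in\mathcal W_{\rho(T)}$, where $a$ is extended as in Lemma 1.1. Apply Theorem 3.3 to the Borel filter $\mathcal W_\delta$. $\square$

Some hypothesis on the space is needed, whatever the filter. A Banach space has Corson's **property (C)** if every collection of closed convex sets with empty intersection has a countable subcollection with empty intersection.

**Corollary 3.4** *For a free filter $\mathcal F$ on a countable set, let $\mathcal D(\mathcal F)$ be the class of Banach spaces in which $\mathcal F$ is exact for all closed convex programs. Then $\mathcal D(\mathcal F)$ either consists precisely of the reflexive spaces, or contains all spaces with property (E′). The first case holds for every analytic filter, and the second for $\mathcal W$ and $\mathcal V$. Every member of $\mathcal D(\mathcal F)$ has property (C).*

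**Proof.** The lower limit along a free filter is at least the ordinary lower limit. So reflexive spaces belong to $\mathcal D(\mathcal F)$ by Theorem 2.1. Theorems 3.1–3.3 now give all assertions but the last.

Let $E\in\mathcal D(\mathcal F)$, and let $(C_\gamma)_{\gamma\in\Gamma}$ be nonempty closed convex subsets of $E$ with empty intersection. Take $X=E$, $f=0$, $Z=\mathbb R^\Gamma$, $S=\mathbb R_+^\Gamma$ and $g(x)=(\operatorname{dist}(x,C_\gamma))_\gamma$. Then $\alpha=+\infty$. Multipliers have finite support, so an optimal family involves only countably many $\gamma$. At a point common to the corresponding sets $C_\gamma$, all its Lagrangians would vanish. Hence there is no such point. $\square$

Under the Proper Forcing Axiom, properties (C) and (E′) are equivalent [14]. Under that axiom, therefore, $\mathcal D(\mathcal W)$ is exactly the class of spaces in (H1). No other statement in this paper uses an additional axiom.

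The following example needs two successive limits.

**Example 3.1** On $\mathbb R\times c_0$ consider

$$\text{Minimize }\theta\quad\text{subject to }\theta\ge-1,\quad\theta+y_k+2^ky_n\ge0\quad(k,n\in\mathbb N).$$

After scaling the constraints, this is (7) with $T=\mathbb N^2$, $w(\varnothing)=1$, $w(k)=2^k$ and the coordinate functionals as $\varphi_n$. Its minimum is $0$. Let $\lambda_{kn}$ be the multiplier with $\nu=0$ whose measure is the unit mass at $(k,n)$. Then

$$\lim_{k\to\infty}\lim_{n\to\infty}L((\theta,y),\lambda_{kn})=\lim_{k\to\infty}\lim_{n\to\infty}(-y_k-2^ky_n)=0.$$

So there is no gap at depth two.

The sequential dual of [6], however, has value $-1$. Suppose its value were larger. The proof of (i) ⇒ (ii) in Theorem 3.2 would give probability vectors $p^i$ with

$$\lim_{i\to\infty}\sum_{k,n}p^i_{kn}(\varepsilon_k+2^k\varepsilon_n)=0\qquad(\varepsilon\in c_0^+).$$

By uniform boundedness on $c_0$, we have $\sup_i\sum_{k,n}p^i_{kn}(1+2^k)<\infty$. So there is $m$ such that every $p^i$ has mass at least $1/2$ on $\{k\le m\}$. Taking $\varepsilon=1_{\{1,\dots,m\}}$ gives a contradiction.

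## 4 Saddle-Point Conditions

Exactness carries the saddle-point theorem of [6, Section 4] over to all the programs covered by Theorem 3.1. The argument is the same as there.

**Theorem 4.1** *Let $\mathcal F$ be exact for (P), and let $a\in A$ with $f(a)<+\infty$. Then $a$ solves (P) if and only if there is $(\bar\lambda_i)\subset S^+$ such that*

$$\liminf\nolimits_{\mathcal F}L(a,\lambda_i)\le\liminf\nolimits_{\mathcal F}L(a,\bar\lambda_i)\le\liminf\nolimits_{\mathcal F}L(x,\bar\lambda_i)$$

*for all $x\in X$ and $(\lambda_i)\subset S^+$. Every such family satisfies $\lim_{\mathcal F}\bar\lambda_ig(a)=0$.*

**Proof.** *Necessity.* Let $(\bar\lambda_i)$ be dual optimal. For every $x$, including $x=a$, the right-hand term is at least $\alpha=f(a)$. By (1), the other two terms are at most $f(a)$. Both inequalities follow.

*Sufficiency.* Taking $\lambda_i=0$ gives $f(a)\le\liminf_{\mathcal F}L(x,\bar\lambda_i)\le f(x)$ for $x\in A$. So $a$ is optimal. Taking $x=a$ and using $\bar\lambda_ig(a)\le0$ gives the last assertion. $\square$

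## 5 Stability

Let $V(z)=\inf\{f(x):x\in X,\ g(x)+z\in-S\}$ be the value of the perturbed program, so that $V(0)=\alpha$. Write $\limsup_{\mathcal F}a_i=-\liminf_{\mathcal F}(-a_i)$. The next result extends [6, Theorem 5.1].

**Theorem 5.1** *Suppose that $\alpha$ is finite. A family $(\lambda_i)\subset S^+$ has objective value $\alpha$ in $(D_{\mathcal F})$ if and only if*

$$V(z)\ge V(0)+\limsup\nolimits_{\mathcal F}\lambda_i(z)\qquad\text{for all }z\in Z.\tag{11}$$

*Under the hypotheses of Theorem 3.1, such a family exists.*

**Proof.** Suppose that the objective value is $\alpha$. If $g(x)+z\in-S$ and $f(x)<+\infty$, then $L(x,\lambda_i)\le f(x)-\lambda_i(z)$. Hence $f(x)\ge\alpha+\limsup_{\mathcal F}\lambda_i(z)$. Taking the infimum over such $x$ gives (11).

Conversely, let $f(x)<+\infty$ and put $z=-g(x)$ in (11). Since $f(x)\ge V(z)$, we get $\liminf_{\mathcal F}L(x,\lambda_i)\ge\alpha$. This also holds when $f(x)=+\infty$. By weak duality, the objective value is $\alpha$. Existence follows from Theorem 3.1. $\square$
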